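# Stable Factorization on the Image of Convolutions

Claude

*Autonomous unpublished manuscript*

*Abstract*—The restricted norm multiplicativity property (RNMP) of Walk and Jung asks that each output of a bilinear map have at least one well-conditioned factorization. Later work on convolutions bounds all factorizations, and the resulting constant can be exponentially small. We show that the original constant is only polynomially small for inputs with $S$ and $F$ consecutive taps, $2\le S\le F$. Over $\mathbb C$ it lies between $1/(24S^{3/2}F^{1/2})$ and $\sqrt{(S-1)/(S+F-2)}$. The upper bound is exact for $S=2$ and asymptotically exact for fixed $S$ as $F\to\infty$. Over $\mathbb R$ the constant is $F^{-1/2}$ for odd $S$ and $F^{-1}$ for even $S$, up to factors $S^{O(1)}$, and it is $O(F^{-1/4})$ for $S=F$. The assumption of consecutive taps cannot be dropped: one distant tap can make the constant exponentially small.

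## I. INTRODUCTION

A time-invariant channel delivers the noisy convolution

$$\mathbf r=\mathbf s\circledast\mathbf h+\mathbf n$$

of a signal and an impulse response. Cancellation can make $\|\mathbf s\circledast\mathbf h\|$ far smaller than $\|\mathbf s\|\|\mathbf h\|$. However, one output may come from many input pairs. For consecutive taps, convolution is polynomial multiplication, and these pairs correspond to the ways of sharing the zeros of the output between two factors. How much cancellation remains if the zeros are shared in the best way?

This question is contained in the definition of the RNMP by Walk and Jung [1, Def. 1]. Their constant $\alpha$ is optimized over sets of input pairs that still generate every output, and they note that finding such a set is a hard combinatorial problem. They obtain the bound $\alpha\ge1$ for nonnegative inputs and for separated supports. Neither case allows cancellation, so the freedom of choice is not used.

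Subsequent work [2], [3] treats signed inputs through the uniform constant $\alpha^*\le\alpha$, the infimum of $\|\mathbf s\circledast\mathbf h\|/(\|\mathbf s\|\|\mathbf h\|)$ over all pairs. For $S=F$ consecutive taps, Boyd's sharp inequality [4] gives $\alpha^*=(1.7916\ldots)^{-2F+o(F)}$. For fixed $S$, the $(S-1)$-th difference of a smooth pulse shows $\alpha^*=O(F^{1-S})$. Related factor bounds are surveyed in [5]. We know of no earlier lower bound on $\alpha$ for signed inputs with consecutive taps other than $\alpha\ge\alpha^*$.

We prove that $\alpha$ is polynomial in this setting, determine its exponent in $F$, and give examples that limit further improvement. The closest results that we know concern the splitting of an entire function into factors of nearly equal or prescribed growth [6], [7]. These are asymptotic statements outside exceptional sets. They suggest some polynomial bound for $S=F$, but do not state the norm bounds below. Volberg [8] obtains norm estimates when a polynomial may be written as a sum of several products, whereas the RNMP requires a single product.

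Section II states and proves the theorem. Section III treats wrap-around, several sources and other supports. Section IV ends with a conjecture.

## II. MAIN RESULT

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$.

*Definition 1 (RNMP constant):* For a bilinear map $T$ and subspaces $X,Y\subset\mathbb K^N$, put

$$\alpha:=\inf_{0\ne f\in T(X,Y)}\ \sup_{\substack{(p,q)\in X\times Y\\ T(p,q)=f}}\frac{\|f\|}{\|p\|\|q\|}.\tag{1}$$

We write $\alpha_{\mathbb K}(S,F)$ for this number when $T=\circledast$, the spaces $X$ and $Y$ are spanned by the first $S$ and the first $F$ coordinate vectors, and $N\ge S+F-1$.

*Remark 1:* This is the constant of [1]. The supremum over representing sets taken there is approached by selecting one nearly optimal pair for each output. The assumption $SF\le N$ of [1] implies $N\ge S+F-1$.

### A. Notation

We identify vectors with polynomials, and $\mathcal P_d$ denotes those of degree at most $d$. The Euclidean norm $\|f\|$ equals the $L^2$ norm for the uniform probability measure on the unit circle $\mathbb T$. The maximum norm on $\mathbb T$ is $\|f\|_\infty$. The letters $c,C,C_0,C_1$ denote positive absolute constants. For $2\le S\le F$ set

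$$m=S-1,\qquad n=S+F-2,\qquad \lambda=m/n\le 1/2 .$$

Let $\kappa(f)$ be the least value of $\|p\|\|q\|/\|f\|$ over factorizations $f=pq$ with $p\in\mathcal P_m$, $q\in\mathcal P_{n-m}$ over $\mathbb K$. Then $1/\alpha_{\mathbb K}(S,F)$ is the supremum of $\kappa$ over all nonzero outputs.

To bound $\kappa$ from above, it suffices to consider *reduced* polynomials

$$f=\prod_{j=1}^n(z-a_j),\qquad |a_j|\le1 .$$

Indeed, every nonzero element of $\mathcal P_n$ is a product of $n$ factors $u+vz$, with $v=0$ allowed. Since $|u+vz|=|\bar v+\bar uz|$ on $\mathbb T$, each factor has the modulus of a multiple of some $z-a$ with $|a|\le1$. The multiples cancel in $\kappa$. This replacement respects real factors and conjugate pairs. In particular, for odd $m$ the reduced form of a real output has a real zero.

We put $f_j=f/(z-a_j)$. For $|z|=1$, $|a|\le1$ and $R\ge1$, the quantity $|Rz-a|$ is nondecreasing in $R$, and

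$$|Rz-a|^2-R|z-a|^2=(R-1)(R-|a|^2)\ge0 .$$

Thus, if $g$ has degree $d$ and all its zeros lie in the closed unit disc, then $g_R(z):=g(Rz)$ satisfies

$$R^{d/2}\|g\|\le\|g_R\|\le R^d\|g\|.\tag{2}$$

The same holds for $\|\cdot\|_\infty$, where the upper bound follows from the maximum principle.

### B. Main Theorem

*Theorem 1:* Let $2\le S\le F$.

**(a)** Over the complex numbers,

$$\frac1{24\,S^{3/2}F^{1/2}}\le\alpha_{\mathbb C}(S,F)\le\sqrt{\frac{S-1}{S+F-2}},\qquad \alpha_{\mathbb C}(F,F)\ge\frac1{6F}.$$

**(b)** We have $\alpha_{\mathbb C}(2,F)=F^{-1/2}$. For every fixed $S$,

$$\lim_{F\to\infty}\sqrt F\,\alpha_{\mathbb C}(S,F)=\sqrt{S-1}.$$

**(c)** Over the real numbers,

$$\begin{aligned}S^{-C}F^{-1/2}&\le\alpha_{\mathbb R}(S,F)\le\sqrt{\tfrac{S-1}{S+F-2}}&&\text{for odd }S,\\ S^{-C}F^{-1}&\le\alpha_{\mathbb R}(S,F)\le CS^{3/2}F^{-1}&&\text{for even }S.\end{aligned}$$

**(d)** For equal lengths, $\alpha_{\mathbb R}(F,F)\le CF^{-1/4}$.

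*Remark 2:* For consecutive taps, the positivity assumption of [1] can therefore be removed at a polynomial cost. In the real setting of [1], a polynomial cost is unavoidable even for $S=F$.

*Remark 3:* The theorem concerns conditioning and does not lower a sampling rate. For these supports the outputs already lie in a space of dimension $S+F-1$.

### C. Two Lemmas

The first lemma gives the average cost of removing one zero.

*Lemma 1:* Every reduced $f$ satisfies

$$\sum_{j=1}^n(1+|a_j|^2)\|f_j\|^2\le n^2\|f\|^2.\tag{3}$$

In particular, $\|f_j\|\le n\|f\|$ and $\sum_j\|f_j\|\le n^{3/2}\|f\|$.

*Proof:* Put $s_j=(z+a_j)/(z-a_j)$ and $\sigma=\sum_js_j$. On $\mathbb T$, away from the zeros,

$$\operatorname{Re}s_j\ge0,\qquad |s_j|^2+1=\frac{2(1+|a_j|^2)}{|z-a_j|^2},\qquad 2zs_j'=1-s_j^2 .$$

The operator $A=2z\frac{d}{dz}-n$ multiplies $z^l$ by $2l-n$. Hence it is self-adjoint on $\mathcal P_n$ with norm $n$. We have

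$$Af=\sigma f,\qquad A^2f=\Big(\sigma^2+n-\sum_js_j^2\Big)f .$$

Because the real parts of the $s_j$ are nonnegative,

$$\begin{aligned}\sum_j(|s_j|^2+1)&=2\sum_j(\operatorname{Re}s_j)^2+\operatorname{Re}\Big(n-\sum_js_j^2\Big)\\&\le2(\operatorname{Re}\sigma)^2-\operatorname{Re}\sigma^2+\operatorname{Re}\frac{A^2f}{f}=|\sigma|^2+\operatorname{Re}\frac{A^2f}{f}.\end{aligned}$$

Multiply by $|f|^2$ and integrate. The right side becomes $2\|Af\|^2\le2n^2\|f\|^2$, which gives (3). ∎

The second lemma produces a random divisor that imitates the fractional power $f^{m/n}$. It combines three known ideas: determinantal sampling [9], a rescaling that equalizes the marginals [10], and the near-invariance of polynomial spaces under multiplication, used for fluctuation bounds in [11].

*Lemma 2:* Let $f=\prod_{j=1}^n(z-a_j)$ have arbitrary complex zeros. Let $0<m<n$ and $\lambda=m/n$. There is a random $m$-element set $I$ with

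$$\mathbb P(j\in I)=\lambda,\qquad \mathbb P(i,j\in I)\le\lambda^2\quad(i\ne j),$$

such that $p=\prod_{j\in I}(z-a_j)$ satisfies, whenever $f(\zeta)\ne0$,

$$\mathbb E|p(\zeta)|^2\cdot\mathbb E|p(\zeta)|^{-2}\le B(\zeta),\tag{4}$$

$$\mathbb E|p(\zeta)|^{\pm2}\le B(\zeta)\,|f(\zeta)|^{\pm2\lambda}.\tag{5}$$

Here

$$B(\zeta)=\max_j|\zeta-a_j|^2\cdot\min\Big\{\max_j|\zeta-a_j|^{-2},\ \lambda\sum_j|\zeta-a_j|^{-2}\Big\}.$$

If $n=2m$, we may also require that $I$ and its complement have the same law.

*Proof:* We may assume that the zeros are distinct. The general case follows by perturbing them and taking a convergent subsequence of the laws of $I$.

Let $\Delta(I)$ be the Vandermonde determinant of $(a_j)_{j\in I}$. For weights $w_j>0$ put

$$\mathbb P(I)\propto|\Delta(I)|^2\prod_{j\in I}w_j .$$

On the hyperplane $\sum_jt_j=0$, the function

$$\log\sum_{|I|=m}|\Delta(I)|^2\exp\sum_{j\in I}t_j$$

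tends to infinity with $\|t\|$, and so has a minimizer. Its partial derivatives are the probabilities $\mathbb P(j\in I)$ for the weights $w_j=e^{t_j}$. At the minimizer they are equal, hence equal to $\lambda$. We use these weights unless $n=2m$. In that case we take $w_j=1/|f'(a_j)|$. Then $\mathbb P(I)\propto\prod_{i\in I,j\notin I}|a_i-a_j|^{-1}$, which is invariant under complementation and has marginals $1/2$.

Define subspaces of $\mathbb C^n$ by

$$V=\{(\sqrt{w_j}\,g(a_j))_j:g\in\mathcal P_{m-1}\},\qquad W=\{(\sqrt{w_j}\,g(a_j))_j:g\in\mathcal P_{m-2}\},$$

with $W=0$ if $m=1$. Let the columns of $U$ be an orthonormal basis of $V$, and let $\Pi=UU^*$. Then $\mathbb P(I)=|\det U_I|^2$, where $U_I$ consists of the rows indexed by $I$. The Cauchy–Binet formula gives

$$\Pi_{jj}=\mathbb P(j\in I)=\lambda,\qquad \mathbb P(i,j\in I)=\lambda^2-|\Pi_{ij}|^2 .$$

In particular, every unit vector $v\in V$ satisfies $|v_j|^2\le\lambda$.

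Let $D=\operatorname{diag}(\zeta-a_j)$. Write $G(D,V)$ for the Gram determinant of the image under $D$ of an orthonormal basis of $V$. Again by Cauchy–Binet,

$$\mathbb E|p(\zeta)|^{\pm2}=G(D^{\pm1},V).$$

Both $W$ and $DW$ are hyperplanes in $V$. Let $v,v'\in V$ be their unit normals. Then

$$G(D,V)\le G(D,W)\|Dv\|^2,\qquad G(D^{-1},V)\le G(D^{-1},DW)\|D^{-1}v'\|^2 .$$

Since $G(D,W)\,G(D^{-1},DW)=1$, the left side of (4) is at most $\|Dv\|^2\|D^{-1}v'\|^2\le B(\zeta)$.

Finally, $\mathbb E\log|p(\zeta)|=\lambda\log|f(\zeta)|$. Jensen's inequality gives $\mathbb E|p(\zeta)|^{\mp2}\ge|f(\zeta)|^{\mp2\lambda}$, so (4) implies (5). ∎

### D. Proof of Theorem 1

*Step 1: Lower bounds in (a).* Let $f$ be reduced, take $p$ from Lemma 2, and put $q=f/p$.

On $|\zeta|=R=1+1/m$ we have $B(\zeta)\le(2m+1)^2$. By (2), (5) and concavity,

$$\mathbb E\|p\|^2\le R^{-m}(2m+1)^2\|f_R\|^{2\lambda}\le e(2m+1)^2\|f\|^{2\lambda}.$$

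For $q$ we use $R=1+1/n$ and the inequality $\min\{x,y\}\le x^\lambda y^{1-\lambda}$. On $|\zeta|=R$, (5) gives

$$\mathbb E|q(\zeta)|^2\le(R+1)^2n^{2\lambda}\Big(\lambda\sum_j|f_j(\zeta)|^2\Big)^{1-\lambda}.$$

Integrating and using concavity, (2) and (3), we obtain

$$\mathbb E\|q\|^2\le(R+1)^2R^{n-m}\lambda^{-\lambda}\,mn\,\|f\|^{2-2\lambda}\le25\,mn\,\|f\|^{2-2\lambda}.$$

The last step uses $R+1\le5/2$, $R^n\le e$ and $\lambda^{-\lambda}\le e^{1/e}$. By Cauchy–Schwarz,

$$\kappa(f)^2\le25e(2m+1)^2mn\le200e\,S^3F\le24^2S^3F .$$

If $S=F$, then $p$ and $q$ have the same law. So $\mathbb E|p|^2=|f|^2\,\mathbb E|p|^{-2}$, and (4) gives $\mathbb E|p|^2\le\sqrt B\,|f|$. With $R=1+1/m$ this yields

$$\mathbb E\|p\|^2=\mathbb E\|q\|^2\le e(2m+1)\|f\| .$$

Hence $\kappa(f)\le6F$.

*Step 2: The upper bound $\sqrt{m/n}$ in (a) and (c).* The polynomial $f=z^n-1$ has real divisors of every degree up to $n$, so it is an output over both fields. Let $f=pq$ with $p$ monic of degree $m$. Then $\|p\|^2\ge2=\|f\|^2$. Lagrange interpolation gives $\sum_{p(a)=0}a^{m-1}/p'(a)=1$. By Parseval's identity on the $n$-th roots of unity and Cauchy–Schwarz,

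$$\|q\|^2=\frac1n\sum_{a^n=1}|q(a)|^2=n\sum_{p(a)=0}\frac1{|p'(a)|^2}\ge\frac nm .$$

Thus $\kappa(f)\ge\sqrt{n/m}$.

*Step 3: Proof of (b).* For $m=1$, (3) provides an index $j$ with $\|z-a_j\|^2\|f_j\|^2\le n\|f\|^2$. Together with Step 2, this gives $\alpha_{\mathbb C}(2,F)=F^{-1/2}$.

Now fix $m$ and take any sequence of reduced polynomials with $n\to\infty$. We must show

$$\limsup\kappa(f)^2/n\le1/m.\tag{6}$$

Passing to a subsequence, we may assume that the normalized zero counting measures converge weakly to a measure $\mu$. Every monic divisor of degree $m$ has norm at most $2^m$. There are three cases.

First suppose that the support of $\mu$ meets the open disc. For large $n$ we can choose the zeros of $p$ in a fixed compact subset of the open disc. Then $|p|$ is bounded below on $\mathbb T$, and $\kappa(f)$ stays bounded.

Next suppose that $\mu$ is supported on $\mathbb T$ but is not uniform. Put $u(\zeta)=\int\log|\zeta-a|\,d\mu(a)$. For some fixed $R>1$ close to $1$,

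$$\int u(Rz)\,d\mu(z)=\log R-\sum_{l\ge1}\frac{|\hat\mu(l)|^2}{lR^l}<0 .$$

So $u(Rz_0)<0$ at some $z_0$ in the support of $\mu$. The functions $n^{-1}\log|f(Rz)|$ converge uniformly on $\mathbb T$ to $u(Rz)$. Hence, for large $n$, we have $|f(Rz)|\le1$ on a fixed open arc around $z_0$. Choose the zeros of $p$ near $z_0$, at a fixed positive distance from the complement of this arc in $\mathbb T$. Off the arc, $|q|$ is bounded by a fixed multiple of $|f|$. On the arc,

$$|q(z)|\le|q(Rz)|\le(R-1)^{-m}\le(R-1)^{-m}\|f\|,$$

because $f$ is monic. Again $\kappa(f)$ stays bounded.

Finally suppose that $\mu$ is uniform on $\mathbb T$. Fix a large integer $L$, and cut the ring $1-1/L<|a|\le1$ into $mL$ equal sectors. Each contains $(1+o(1))n/(mL)$ zeros. Pick $i$ uniformly from $\{1,\dots,L\}$, and then pick a uniform zero from each of the sectors $i,i+L,\dots,i+(m-1)L$. Call the resulting index set $I$. Each zero in the ring is picked with probability $(1+o(1))m/n$.

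The selected zeros are within $O(1/L)$ of the vertices of a regular $m$-gon inscribed in $\mathbb T$. Hence

$$\frac{\|p\|^2}{|p'(a_j)|^2}\le\frac{2+\eta_L}{m^2}\qquad(j\in I),$$

where $\eta_L\to0$ as $L\to\infty$. Partial fractions give $q=\sum_{j\in I}f_j/p'(a_j)$. For distinct $i,j\in I$, the inequality $|a_i-a_j|\le|z-a_i|+|z-a_j|$ gives

$$|\langle f_i,f_j\rangle|\le\frac{\|f\|(\|f_i\|+\|f_j\|)}{|a_i-a_j|}.$$

By Lemma 1, these cross terms contribute $O_m(\sqrt n)\|f\|^2$ in expectation. Applying (3) to the diagonal terms, we get

$$\mathbb E\,\frac{\|p\|^2\|q\|^2}{\|f\|^2}\le(1+o(1))\,\frac{2+\eta_L}{1+(1-1/L)^2}\cdot\frac nm .$$

Letting $n\to\infty$ and then $L\to\infty$ proves (6).

*Step 4: A random real divisor.* Let $0<\epsilon\le1/3$. We first make Lemma 2 uniform on the circle $|\zeta|=1+\epsilon$.

Let $g$ be monic with zeros in the closed disc. Let $\tilde p$ be the divisor from Lemma 2 that contains a fraction $\theta$ of these zeros. Then $\varphi=|\tilde p|/|g|^\theta$ is the modulus of a zero-free analytic function on $|\zeta|>1$, including infinity. By (5),

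$$\mathbb E(\varphi^2+\varphi^{-2})\le50\epsilon^{-2}\qquad\text{on }|\zeta|=1+\epsilon/2 .$$

Apply Markov's inequality to the mean over this circle. Its Poisson kernel is at most $5/\epsilon$ on $|\zeta|=1+\epsilon$. By subharmonicity, with probability at least $0.9$,

$$\varphi^{\pm2}\le2500\,\epsilon^{-3}\qquad\text{on }|\zeta|=1+\epsilon.\tag{7}$$

This also holds, trivially, for $\tilde p=1$ and $\tilde p=g$.

Now let $f$ be a reduced real output. If $m$ is odd, assign one real zero to $p$ in advance, and call it *forced*. It remains to choose an even number $m'$ of the other $n'$ zeros, where $\lambda':=m'/n'\le\lambda$. These consist of $n_1$ real zeros and $n_2$ conjugate pairs. Define integers $m_1,m_2$ with $m_1+2m_2=m'$ by

$$m_1=2\lfloor\lambda'n_1/2\rfloor\ \text{ if }n_1\le2n_2,\qquad m_2=\lfloor\lambda'n_2\rfloor\ \text{ if }n_1>2n_2 .$$

In both cases, $0\le m_i\le2\lambda n_i\le n_i$ and $|m_i-\lambda n_i|\le3$.

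Use Lemma 2 independently to select $m_1$ real zeros and $m_2$ zeros in the upper half-plane. Together with the conjugates and any forced zero, they define a real divisor $p$ of degree $m$. Each unforced irreducible factor is selected with probability at most $2\lambda$. Any two are both selected with probability at most $4\lambda^2$.

On $|\zeta|=1+\epsilon$, every term $\log|\zeta-a_j|$ has modulus at most $\log(1/\epsilon)$. The forced zero and the replacement of $m_i/n_i$ by $\lambda$ therefore cost $O(\log(1/\epsilon))$ in $\log|p|$. By (7), with probability at least $0.8$,

$$\epsilon^{C_1}\le\frac{|p(\zeta)|}{|f(\zeta)|^\lambda}\le\epsilon^{-C_1}\qquad\text{on }|\zeta|=1+\epsilon.\tag{8}$$

For $\epsilon=1/(3n)$, (8), (2) and concavity give $\kappa(f)\le e(3n)^{2C_1}$. This proves the lower bounds in (c) when $n\le S^{C_0}$, for any fixed $C_0$.

*Step 5: Lower bounds in (c) for $n>S^{C_0}$.* Use the divisor of Step 4 with

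$$r=10^{-4}m^{-2},\qquad\epsilon=r/m .$$

Choose $C_0$ so that $(2/\epsilon)^m\le e^{\epsilon n}$ whenever $n>S^{C_0}$. Put $H=\|f\|_\infty\le\sqrt{n+1}\,\|f\|$. For $z\in\mathbb T$ write $\zeta=(1+\epsilon)z$, and let

$$E=\{z\in\mathbb T:|f(\zeta)|\ge e^{-\epsilon n}H\}.$$

For $z\notin E$ we have

$$\|p\|\,|q(z)|\le2^m|q(\zeta)|\le(2/\epsilon)^m e^{-\epsilon n}H\le H.\tag{9}$$

Suppose that $z\in E$ has $\nu$ zeros of $f$ within distance $6r$. Moving from $\zeta$ to $(1+14r)z$ at least doubles the distances to these zeros, and decreases none of the others. Therefore $2^\nu e^{-\epsilon n}H\le e^{14rn}H$, and so

$$\nu\le22rn.\tag{10}$$

Call two zeros, counted with multiplicity, *close* if both are within $r$ of one point of $E$. By (10), each zero is close to at most $22rn$ others.

If $a$ and $\bar a$ are within $r$ of $z\in E$, then so is $\operatorname{Re}a$. For one choice of sign, $z$ is then within $2r$ of $\pm1$ and $a$ is within $3r$ of it. For each sign, all such zeros lie within $5r$ of a single point of $E$. So at most $44rn$ zeros are close to their own conjugate.

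The probability that $p$ has two close zeros is thus at most

$$22rn^2\cdot4\lambda^2+22rn\cdot2\lambda+44rn\cdot2\lambda\le220rm^2<0.1 .$$

The three terms count pairs from different unforced factors, pairs containing the forced zero, and conjugate pairs.

By Lemma 1 and Markov's inequality, the sum of $\|f_j\|$ over the unforced zeros of $p$ is at most $20m\sqrt n\|f\|$ with probability at least $0.9$. We can therefore fix a divisor that satisfies this bound, satisfies (8), and has no two close zeros. Let $I$ index its zeros.

For $z\in E$, (8) and (2) give

$$\frac{\|p\|}{|p(\zeta)|}\le\epsilon^{-2C_1}e^{2\epsilon m}\le2\epsilon^{-2C_1}.$$

At most one zero of $p$ is within $r$ of $z$. Hence, if $p(z)\ne0$,

$$\frac{|p(\zeta)|}{|p(z)|}\le\prod_{j\in I}\Big(1+\frac{\epsilon}{|z-a_j|}\Big)\le e\Big(1+\sum_{j\in I}\frac1{|z-a_j|}\Big).$$

Multiply these two inequalities together and by $|f(z)|$. With (9), this yields

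$$\|p\|\|q\|\le H+2e\,\epsilon^{-2C_1}\Big(\|f\|+\sum_{j\in I}\|f_j\|\Big).$$

For odd $S$ there is no forced zero, and the right side is at most $S^C\sqrt F\|f\|$. For even $S$ the forced zero adds at most $n\|f\|$ to the sum, which gives $S^CF\|f\|$.

*Step 6: Upper bound in (c) for even $S$.* Write $n=j+6l+2i$ with $j\in\{1,2\}$, $l\ge0$ and $i\in\{0,1,2\}$. Put $L=2l+1$ and

$$g=(1+z+\dots+z^{2l})^3(1+z^2)^i,\qquad f=(1-z)^jg .$$

The polynomial $f$ is a real output, and its only real zero is $1$. Since $m$ is odd, every real factorization has $p=(1-z)p_1$. The $m$ coefficients of $p_1$ are partial sums of those of $p$, so $\|p_1\|_\infty\le m^{3/2}\|p\|$. Consequently,

$$\|(1-z)^{j-1}g\|=\|p_1q\|\le m^{3/2}\|p\|\|q\|.$$

For $z\in\mathbb T$ with argument $\vartheta\in[-\pi,\pi]$ we have $|g(z)|\le4\min\{L,\pi/|\vartheta|\}^3$. For $|\vartheta|\le1/L$ we also have $|g(z)|\ge cL^3$. Hence $\|(1-z)^tg\|^2$ is within absolute constant factors of $L^{5-2t}$ for $t=0,1,2$. Since $n\le6L$, it follows that $\kappa(f)\ge cn/m^{3/2}$.

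*Step 7: Proof of (d).* We may assume $k:=\lfloor(F-1)/2\rfloor\ge2$. Define $\delta\in(0,1/2)$ by

$$\Big(\frac{1+\delta}{1-\delta}\Big)^{2k}=k,$$

and put

$$P=z^2+2\delta z+1,\qquad Q=z^2-2(1-1/k)z+1,\qquad f=P^{2k-1}Q .$$

Both quadratics are irreducible over $\mathbb R$, and each input can hold at most $k$ of them. Up to scalars and order, the only real factorization is $P^k\cdot P^{k-1}Q$.

On $\mathbb T$, with $x=\operatorname{Re}z$, we have $|P|=2|x+\delta|$ and $|Q|=2|x-1+1/k|$. Put $b=2(1-\delta)$, so that $|P(-1)|=b$ and $|P(1)|=bk^{1/(2k)}$. Integration over arcs of length $k^{-1/2}$ centered at $1$ and at $-1$ gives, respectively,

$$\|P^k\|^2\ge c\,k^{1/2}b^{2k},\qquad\|P^{k-1}Q\|^2\ge c\,k^{-1/2}b^{2k}.$$

For $x\ge-\delta$ put $t=1-x$. Then $|P|\le bk^{1/(2k)}e^{-t/2}$ and $|Q|\le2(t+1/k)$. For $x<-\delta$ put $t=1+x$. Then $|P|\le be^{-t}$ and $|Q|\le4$. In both cases,

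$$|f|^2\le Cb^{4k}(1+kt)^2e^{-kt}.$$

Here $t$ is half the squared distance from $z$ to $1$ or to $-1$. Integration gives $\|f\|^2\le Cb^{4k}k^{-1/2}$. Thus $\kappa(f)\ge ck^{1/4}$. ∎

## III. APPLICATIONS

*a) Circular Convolutions with Wrap-Around:* Let $2\le S\le F\le N<S+F-1$, with consecutive supports as before. Splitting $z^N-1$ produces complex zero divisors, so $\alpha^*=0$ over $\mathbb C$. Nevertheless, the lower bounds in Theorem 1(a) and (c) still hold for the constant (1).

To see this, regard any nonzero vector in $\mathbb K^N$ as a polynomial $f\in\mathcal P_{N-1}$. Since $N-1<n$, its reduced form has the real zero $0$, so there is no parity obstruction. Theorem 1 gives a factorization $f=pq$ as polynomials, and this identity remains true modulo $z^N-1$. Zero divisors alone therefore do not destroy the RNMP.

*b) Several Sources:* Let $2\le S_1\le\dots\le S_k$ and $n=\sum_i(S_i-1)$. Apply Theorem 1(a) repeatedly, splitting off the shortest remaining factor. Every complex $f\in\mathcal P_n$ is then a product of polynomials $p_i\in\mathcal P_{S_i-1}$ with

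$$\prod_{i=1}^k\|p_i\|\le\|f\|\prod_{i=1}^{k-1}24\,S_i^{3/2}\sqrt{n+1}.$$

*c) One Distant Tap:* Take the supports $\{0,\dots,m\}$ and $\{0,\dots,m\}\cup\{2m+1\}$, with $N\ge3m+2$. For $\eta\ne0$ let

$$p=(1+z)^m,\qquad q=(1-z)^m+\eta z^{2m+1}.$$

The output coordinates $2m+1,\dots,3m+1$ contain a copy of $\eta p$. They determine the first factor up to a scalar, and hence also the second. Letting $\eta\to0$ gives, over either field,

$$\alpha\le\frac{\|(1-z^2)^m\|}{\|(1+z)^m\|\,\|(1-z)^m\|}=\binom{2m}{m}^{-1/2}.$$

So no polynomial lower bound holds for all pairs of canonical subspaces.

*d) Failure of the RNMP:* Let $N\ge6$ be even, and take the supports $\{0,N/2\}$ and $\{0,1,N/2\}$. With $v=z^{N/2}$ and $\eta\ne0$, put

$$p=1+v+\eta(1-v),\qquad q=1-v+\eta z .$$

Modulo $z^N-1$ we have $pq=2\eta(1-v)+\eta zp$. The coordinates $1$ and $N/2+1$ determine $p$ up to a scalar. At the $N$-th roots of unity, $p$ takes only the values $2$ and $2\eta$. It is therefore invertible, and $q$ is determined as well. As $\eta\to0$ the output tends to zero while both input norms stay bounded below. Hence $\alpha=0$, even with the best choice of representatives.

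## IV. Conclusions

For convolutions with consecutive taps, choosing the factorization turns an exponentially small stability constant into a polynomial one. For fixed $S$, Theorem 1 gives the exact order in $F$ over both fields, and the leading constant over $\mathbb C$.

The dependence on $S$ is determined only up to a polynomial factor. In particular, we have not found the exact exponent of $\alpha_{\mathbb R}(F,F)$, and we do not know whether $\alpha_{\mathbb C}(F,F)$ tends to zero. The example of Step 7 relies on keeping conjugate zeros together, so it does not settle the complex case. We conjecture that $z^n-1$ is extremal over $\mathbb C$ up to an absolute constant, that is,

$$\alpha_{\mathbb C}(S,F)\ge c\sqrt{S/F}\qquad\text{for all }2\le S\le F .$$
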